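\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\kcd}{\kappa_{\mathrm{CD}}}

\title{Exact Average-case Complexity of Deterministic Update Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate descent (CD) with a cyclic or symmetrized order can be $n^2$ times slower than randomized CD and $n$ times slower than gradient descent (GD), although in practice it usually beats GD. Is there a guarantee that shows this advantage without any assumption on the matrix or the order? We give one for quadratic problems by averaging over the right-hand side only. If the normalized Hessian has smallest eigenvalue at least $\lambda$, then after $k$ passes in arbitrary orders the mean relative error is at most
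\[
\Phi_k(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac{1-\lambda}{1-\lambda e^{i\theta}}\Big|^{2k}d\theta\le\frac1{2\sqrt{\lambda k}} .
\]
This bound is independent of the dimension, and it is the best possible such bound for every $k$ and $\lambda$. It is attained in the limit by the cyclic and symmetrized methods, in every order, on every ridge problem of effective dimension $o(n)$. At a fixed accuracy, every order therefore gains up to a factor of order $n$ over GD, as randomized CD does. We also give a spectral criterion for the $k^{-1/2}$ decay, and dimension-free bounds for symmetric Gauss--Seidel ADMM with dual stepsize one.
\end{abstract}

\section{Introduction}

Block decomposition methods replace one large problem by many small ones, and their speed depends on the order in which the small problems are solved. We begin with what is known for CD.

\subsection{Background of Update Orders}

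Consider a positive definite quadratic function in $n$ variables whose Hessian has unit diagonal. Put $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\kcd=1/\lambda_{\min}$. To reach relative error $\epsilon$, GD needs $O(\kappa\log\frac1\epsilon)$ steps, and randomized CD (R-CD) needs $O(\kcd\log\frac1\epsilon)$ epochs of the same cost \cite{LL,Nes}. The ratio $\lambda_{\max}\in[1,n]$ is the theoretical reason to use block decomposition. Li and Sun \cite{LiSun} recently proved that randomly permuted CD (RP-CD) has the same complexity as R-CD.

The classical deterministic orders lose this advantage in the worst case. Sun and Ye \cite{SunYe} showed that cyclic CD (C-CD) can need order $n^2\kcd\log\frac1\epsilon$ passes. Xiao, Xiao and Sun \cite{XXS} showed the same for the symmetric Gauss--Seidel order (sGS-CD) and for Gaussian back substitution (GBS-CD). Both papers use the matrix
\begin{equation}\label{eq:example}
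Q=\lambda I+(1-\lambda)ee^T,\qquad e=(1,\dots,1)^T,
\end{equation}
which was also studied by Lee and Wright \cite{LW}. General upper bounds for deterministic orders \cite{Osw,XZ,SunYe}, including the recent ones of Yu and Diakonikolas \cite{YD}, control the operator norm of the update matrix. On \eqref{eq:example} any such bound must lose the factor $n^2$.

\subsection{Motivation}

Sun and Ye found that C-CD was much faster than GD in almost all of their experiments. They asked what kind of analysis could explain this, and noted that perturbing the matrix does not help \cite[Section 1.3]{SunYe}. Xiao, Xiao and Sun pointed out the corresponding gap for multi-block ADMM. One of the remedies they proposed was a new framework that justifies deterministic CD and ADMM \cite[Section 8.1]{XXS}.

We keep the matrix and the orders adversarial, and average only over the right-hand side. Averaging over an isotropic initial error is standard for gradient methods \cite{PS}, whose error is a function of the spectrum. The error of CD is not a function of the spectrum, since it depends on the triangular part of the Hessian. De Sa, Ahle, Bulatov and R\'e \cite{DABR} computed the same average for the once-shuffled Kaczmarz method on large \emph{random} matrices, and found a $k^{-1/2}$ decay for square systems. Our question is what holds for \emph{every} matrix and \emph{every} order.

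\subsection{Main Contributions}

\begin{itemize}
\item We determine the largest possible average error after $k$ passes, over all dimensions, matrices and sequences of orders. It equals $\Phi_k(\lambda)$. In particular, $\lceil\kcd/(4\epsilon^2)\rceil$ passes always suffice.
\item We show that the behavior of \eqref{eq:example} is shared by a large class. On every ridge problem of effective dimension $o(n)$, including kernel ridge matrices, C-CD, sGS-CD and GBS-CD have the limiting error curve $\Phi_k(\lambda)$, however the coordinates are ordered.
\item We compare every deterministic order with GD and R-CD on the same matrix. For matrices with a well-conditioned bulk, we show that the $k^{-1/2}$ decay occurs exactly when outlying eigenvalues carry a positive fraction of the trace.
\item We prove dimension-free average-case bounds for sGS-ADMM with dual stepsize one.
\end{itemize}

Several ingredients are known. The passage from the symmetrized methods to symmetric matrices is from \cite{XXS}. The identity $\Gamma\Gamma^T=Q+LL^T$ below is classical; see \cite{XZ,LST,YD}. The triangular contraction attached to a Gram matrix appears in the work of Haller and Szwarc \cite{HS} on the Kaczmarz method. The exponent $1/2$ reflects the weak-type inequality for triangular truncation \cite{GK}, which we do not use. Our exact bound comes from a matrix form of Littlewood's subordination argument.

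\subsection{Notation and Outline}

\textbf{Notation.} Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed in decreasing order. We write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, and $\|X\|_p=(\sum_j\sigma_j(X)^p)^{1/p}$. We use three standard facts \cite{Bha}.
\begin{itemize}
\item[(F1)] $\|X_1\cdots X_k\|_F\le\prod_i\|X_i\|_{2k}$.
\item[(F2)] Both $\sigma_{j+r}(XY)$ and $\sigma_{j+r}(YX)$ are at most $\sigma_j(X)\sigma_{r+1}(Y)$.
\item[(F3)] For symmetric matrices, $X\preceq Y+Y'$ and $\operatorname{rank}Y'\le r$ imply $\lambda_{j+r}(X)\le\lambda_j(Y)$.
\end{itemize}
Throughout, $\lambda\in(0,1)$ is a lower bound on the spectrum of the Hessian, $c=1-\lambda$, and
\[
p(\theta)=\frac{c^2}{|1-\lambda e^{i\theta}|^2}=\Big(1+\frac{4\lambda}{c^2}\sin^2\frac\theta2\Big)^{-1},\qquad
\Phi_k(\lambda)=\int_{-\pi}^{\pi}p(\theta)^k\frac{d\theta}{2\pi},\qquad
h_t=\Big(1+\frac{4\lambda t}{c^2}\Big)^{-1/2}.
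\]
The mean of $(1+a\sin^2\frac\theta2)^{-1}$ is $(1+a)^{-1/2}$. With Bernoulli's inequality and Laplace's method, this gives
\begin{equation}\label{eq:Phi}
\Phi_1(\lambda)=h_1=\frac{1-\lambda}{1+\lambda},\qquad
\Phi_k(\lambda)\le h_k\le\frac{c}{2\sqrt{\lambda k}},\qquad
\Phi_k(\lambda)\sim\frac{c}{2\sqrt{\pi\lambda k}}\quad(k\to\infty).
\end{equation}

\textbf{Outline.} Section~\ref{sec:cd} defines the methods and Section~\ref{sec:results} states the results. Section~\ref{sec:tools} develops the tools. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:admm} treats ADMM, and Section~\ref{sec:disc} discusses the scope of the results. The spectral criterion is proved in the appendix.

\section{Coordinate Descent and Its Average Error}\label{sec:cd}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\dR^n}\ f(x)=\tfrac12\|Ax-b\|^2,
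\end{equation}
where $A=[A_1,\dots,A_s]\in\dR^{n\times n}$ is invertible and the $s$ blocks have arbitrary sizes. Exact block minimization is unaffected by a change of variables inside a block, so we assume $A_i^TA_i=I$. Then $Q=A^TA$ is \emph{normalized}, meaning that it is positive definite with identity diagonal blocks.

\subsection{Review of the Update Matrix}

Minimizing over block $i$ multiplies the residual $u=Ax-b$ by the orthogonal projection $P_i=I-A_iA_i^T$. A \emph{pass} in the order $\pi$ multiplies it by $Z_\pi=P_{\pi(s)}\cdots P_{\pi(1)}$, and the reverse pass multiplies it by $Z_\pi^T$.

When only one order is involved, we relabel the blocks so that it is $(1,\dots,s)$, and we write
\[
Q=I+L+L^T,\qquad\Gamma=I+L,
\]
with $L$ strictly block lower triangular. The change $\delta$ of $x$ during a pass solves $\Gamma\delta=-A^Tu$. Step $i$ reduces $\|u\|^2$ by $\|\delta_i\|^2$. Hence
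\begin{equation}\label{eq:basic}
Z=I-A\Gamma^{-1}A^T,\qquad \|u\|^2-\|Zu\|^2=\|\Gamma^{-1}A^Tu\|^2,\qquad \Gamma\Gamma^T=Q+LL^T,
\end{equation}
where the last identity follows by expanding the product.

\subsection{Update Orders and the Error Measure}

A \emph{schedule} is any sequence of orders $\pi_1,\pi_2,\dots$. It may depend on $A$, but not on $b$. C-CD repeats one order, sGS-CD alternates an order with its reverse, and RP-CD uses a random schedule. An epoch of R-CD updates $s$ independent uniformly chosen blocks. GD uses the stepsize $1/\lambda_{\max}$.

Let $x^0=0$, and let $b$ be any random vector with $\bE\,bb^T=I$. The \emph{average error} after $k$ passes is
\begin{equation}\label{eq:E}
\cE_k=\frac{\bE f(x^k)}{\bE f(x^0)}=\frac1n\|Z_{\pi_k}\cdots Z_{\pi_1}\|_F^2 .
\end{equation}
For R-CD and GD we use the same ratio, with $k$ counting epochs or steps. For randomized methods the expectation also covers their random choices. The error of the Kaczmarz method for a system with matrix $A^T$ is multiplied by the same projections. So \eqref{eq:E} is also its relative mean squared error for an isotropic solution.

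\begin{rmk}[GBS-CD]\label{rmk:gbs}
An epoch of GBS-CD \cite{XXS} computes a predictor $\tilde x$ by a forward pass and moves to $x-B(x-\tilde x)$, where $B$ agrees with $\Gamma^{-T}$ in block rows $2,\dots,s$. Two passes of sGS-CD move to $x-\Gamma^{-T}(x-\tilde x)$. The two points differ only in the first block, and the output of a forward pass does not depend on that block. By induction, the predictor computed after $k$ epochs of GBS-CD is the sGS-CD iterate after $2k+1$ passes. All results on sGS-CD therefore apply to these predictors.
\end{rmk}

\section{Main Results: Upper Bounds and Lower Bounds}\label{sec:results}

Table~\ref{tab:main} compares the two notions of complexity. Both columns refer to the worst matrix.

\begin{table}[ht]
\centering
\caption{Passes needed for relative error $\epsilon$, up to constants. The new entry is tight for $\kcd\ge2$ and $1/n\le\epsilon\le1/100$. The ratio $\kappa/\kcd$ can be of order $n$.}\label{tab:main}
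\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|c|c|}
\hline
Method & Worst $b$ & Isotropic $b$\\ \hline
C-CD, sGS-CD, GBS-CD & $n^2\kcd\log(1/\epsilon)$ & $\kcd/\epsilon^2$ (Theorems \ref{thm:upper} and \ref{thm:lower})\\ \hline
GD & $\kappa\log(1/\epsilon)$ & $\kappa\log(1/\epsilon)$\\ \hline
R-CD, RP-CD & $\kcd\log(1/\epsilon)$ & $\kcd\log(1/\epsilon)$\\ \hline
\end{tabular}
\end{table}

The table has two consequences.
\begin{itemize}
\item The price of a deterministic order is set by the accuracy. It can reach $n^2$ only when $\epsilon$ is of order $1/n$ or smaller.
\item At a fixed accuracy, the comparison with GD on \eqref{eq:example} is reversed. The deterministic orders are faster by a factor of order $n$.
\end{itemize}

\begin{theorem}[Upper bound for every schedule]\label{thm:upper}
Let $Q\succeq\lambda I$ be normalized. For every schedule and every $k\ge1$,
\[
\cE_k\le\Phi_k(\lambda)\le\frac{1-\lambda}{2\sqrt{\lambda k}} .
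\]
\end{theorem}

The lower bounds are stated in terms of
\[
d=\tr(I-\lambda Q^{-1}).
\]
If $Q=\lambda I+cR$, then $d=\tr\big(cR(\lambda I+cR)^{-1}\big)$ is the usual effective dimension of ridge regression.

\begin{theorem}[Lower bounds for every order]\label{thm:lower}
Let $Q\succeq\lambda I$ be normalized and fix any order. For both C-CD and sGS-CD, and every $k\ge1$,
\begin{align}
\cE_k&\ge\Phi_k(\lambda)-10k\sqrt{d/n},\label{eq:low1}\\
\cE_k&\ge h_k/9-4d/n.\label{eq:low2}
\end{align}
If $n\ge15d$, the update matrix $Z^TZ$ of an sGS-CD epoch has spectral radius at least $1-300\lambda d^2/(cn)^2$.
\end{theorem}

The matrix \eqref{eq:example} has $d<1$, so \eqref{eq:low2} gives the tightness claimed in Table~\ref{tab:main}. The last assertion extends the $n^2$ gap of \cite{XXS} to a gap of order $(cn/d)^2$ for an arbitrary matrix and order. Together, the two theorems give our main conclusion.

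\begin{corollary}[Exact value and universality]\label{cor:exact}
For every $k\ge1$ and $\lambda\in(0,1)$, the supremum of $\cE_k$ over all dimensions, all normalized $Q\succeq\lambda I$ and all schedules equals $\Phi_k(\lambda)$. Along every sequence of such matrices with $d=o(n)$, and for every choice of orders, the errors $\cE_k$ of C-CD and sGS-CD converge to $\Phi_k(\lambda)$.
\end{corollary}

\begin{rmk}[Kernel matrices]
Take a continuous positive semidefinite kernel on a compact set, equal to $1$ on the diagonal. Let $R$ be its matrix at any $n$ points, and let $Q=\lambda I+cR$ with scalar blocks. The feature vectors lie in a compact set. For each $\eta>0$ they are therefore within $\eta$ of a subspace of some finite dimension $r(\eta)$. Thus $\sum_{j>r(\eta)}\lambda_j(R)\le n\eta^2$ and $d\le r(\eta)+n\eta^2/\lambda$, which shows that $d=o(n)$. The limiting error curve depends on neither the kernel, the points, nor their order. It decays like $k^{-1/2}$, whereas R-CD has error at most $e^{-\lambda k}$ \cite{LL}.
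\end{rmk}

The next result compares methods on the same matrix. It does not involve $\lambda_{\min}$.

\begin{theorem}[Comparison on each matrix]\label{thm:compare}
Let $Q$ be normalized, and let $n_t$ be the number of its eigenvalues below $t$. For every schedule, every $t\in(0,1]$ and all $k,\ell\ge1$,
\begin{align}
\cE_k&\le n_t/n+1/\sqrt{kt},\label{eq:quantile}\\
\cE_k&\le2\,\cE_\ell(\text{\rm R-CD})+2\sqrt{\ell/k},\label{eq:vsR}\\
\cE_k&\le2\,\cE_\ell(\text{\rm GD})+2\sqrt{\ell/(k\lambda_{\max})},\label{eq:vsGD}\\
\cE_k&\le4\,\cE_\ell(\text{\rm any other schedule})+2\sqrt{\ell/k}.\label{eq:vsS}
\end{align}
\end{theorem}

For example, if GD reaches error $\epsilon$ in $\ell$ steps, then every schedule reaches $3\epsilon$ in $\lceil4\ell/(\epsilon^2\lambda_{\max})\rceil$ passes. The gain $\lambda_{\max}$ is the same as that of R-CD.

Finally, we identify which large problems have the slow decay.

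\begin{theorem}[Spectral criterion]\label{thm:spike}
Fix $\lambda\in(0,1)$ and $\Lambda\ge1$. Let $Q_n\succeq\lambda I$ be normalized $n\times n$ matrices with $o(n)$ eigenvalues above $\Lambda$. Suppose that the sum of these eigenvalues is $(\beta+o(1))n$. For C-CD and sGS-CD, with any choice of orders,
\[
\frac{c_0\,\beta\sqrt\lambda}{\Lambda\sqrt k}-\frac Ck\ \le\ \liminf_{n\to\infty}\cE_k\ \le\ \limsup_{n\to\infty}\cE_k\ \le\ \frac{\beta}{\sqrt{\lambda k}}+\frac Ck .
\]
Here $c_0>0$ is absolute and $C$ depends only on $\lambda$ and $\Lambda$. The upper bound holds for all schedules.
\end{theorem}

\section{Symmetrized Update Matrix and Its Dilation}\label{sec:tools}

\textbf{Difference of worst case and average case.} A worst-case analysis of sGS-CD needs the largest eigenvalue of $Z^TZ$. We need all of its eigenvalues $p_1\ge\dots\ge p_n$, and we must also handle products of different nonnormal matrices.

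\textbf{First idea: symmetrization is the extreme case.} Let $\xi_1\ge\dots\ge\xi_n\ge0$ be the eigenvalues of $L^TQ^{-1}L$, and put
\[
V=\Gamma^{-1}L=I-\Gamma^{-1}.
\]
This matrix is strictly lower triangular.

\begin{proposition}\label{prop:sym}
We have $p_j=\sigma_j(V)^2=\xi_j/(1+\xi_j)$ and $1+\xi_j=\sigma_j(A^{-T}\Gamma)^2$. The average error of sGS-CD is $\frac1n\sum_jp_j^k$. Every schedule satisfies
\begin{equation}\label{eq:holder}
\cE_k(\pi_1,\dots,\pi_k)\le\prod_{i=1}^k\cE_k(\text{\rm sGS-CD with order }\pi_i)^{1/k}.
\end{equation}
\end{proposition}

So on every matrix, the slowest of all schedules is a symmetrized one. An upper bound for the method studied in \cite{XXS} is an upper bound for all of them.

\textbf{Second idea: dilation.} We write $V$ as an analytic function of a nilpotent contraction. All positive powers of that contraction have trace zero. As a result, its unitary dilation has a uniform spectral distribution on the circle, whatever $Q$ is.

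\begin{proposition}\label{prop:dil}
Let $Q\succeq\lambda I$ be normalized, and put $Z_0=I-\lambda\Gamma^{-1}$. There are a Hilbert space $\mathcal H$, an isometry $J:\mathbb C^n\to\mathcal H$ and a normal contraction $N$ on $\mathcal H$ such that
\begin{equation}\label{eq:dil}
Z_0=J^*NJ,\qquad V^TV\preceq Z_0^TZ_0,\qquad \tr J^*(N^*N)^kJ=n\Phi_k(\lambda)\quad(k\ge1).
\end{equation}
Consequently,
\begin{equation}\label{eq:moments}
\sum_jp_j^k\le n\Phi_k(\lambda).
\end{equation}
\end{proposition}

\textbf{Third idea: interpolation with the identity.} For $0<\omega\le1$, the matrix
\[
Q_\omega=(1-\omega)I+\omega Q
\]
is normalized and has strictly lower part $\omega L$. We write $\Gamma_\omega$, $V_\omega$ and $\xi_j(Q_\omega)$ for the associated quantities. One pass on $Q_\omega$ carries information about many passes on $Q$.

\begin{proposition}\label{prop:res}
Let $Q\succeq\lambda I$ be normalized, and put $S(t)=\sum_j\xi_j/(t+\xi_j)$. For every real $t\ge1$,
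\[
nh_t-d\le S(t)\le nh_t .
\]
\end{proposition}

\subsection{Proof of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Put $K=\Gamma^{-1}A^T$. By \eqref{eq:basic},
\[
Z^TZ=I-K^TK,\qquad VV^T=I-KK^T,\qquad K^{-1}K^{-T}=I+A^{-T}LL^TA^{-1}.
\]
The last matrix has eigenvalues $1+\xi_j$. This proves the formulas for $p_j$ and $1+\xi_j$.

The product $M=\cdots ZZ^TZ$ of $k$ alternating factors satisfies $M^TM=(Z^TZ)^k$. So the error of sGS-CD is $\frac1n\sum_jp_j^k=\frac1n\|Z\|_{2k}^{2k}$. Now \eqref{eq:holder} follows from (F1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dil}]
The matrix $R=(Q-\lambda I)/c$ is positive semidefinite and has identity diagonal blocks. Let $\Gamma_R=I+L/c$ and $U=I-\Gamma_R^{-1}=\Gamma_R^{-1}L/c$. Since $\Gamma_R\Gamma_R^T=R+LL^T/c^2$,
\[
UU^T=I-\Gamma_R^{-1}R\,\Gamma_R^{-T}\preceq I .
\]
Thus $U$ is a strictly lower triangular contraction. From
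\[
\Gamma=\lambda I+c(I-U)^{-1}=(I-\lambda U)(I-U)^{-1}
\]
we obtain
\[
Z_0=c(I-\lambda U)^{-1},\qquad V=UZ_0 .
\]
In particular $V^TV\preceq Z_0^TZ_0$.

Sz.-Nagy's dilation theorem \cite[Chapter I]{NF} states that for a contraction $U$ there are an isometry $J$ into a Hilbert space and a unitary $W$ on that space with $J^*W^mJ=U^m$ for all $m\ge0$. Here $\tr U^m=0$ for $m\ge1$. Taking adjoints, we get $\tr J^*W^mJ=0$ for every integer $m\ne0$. Uniform approximation by trigonometric polynomials then gives
\[
\tr J^*g(W)J=n\int_{-\pi}^{\pi}g(e^{i\theta})\frac{d\theta}{2\pi}
\]
for every continuous $g$ on the circle.

Put $N=c(I-\lambda W)^{-1}$. It is normal, and it is a contraction because $|1-\lambda e^{i\theta}|\ge c$. Its power series shows that $J^*NJ=Z_0$. The choice $g(e^{i\theta})=p(\theta)^k$ gives the trace formula in \eqref{eq:dil}.

Finally, let $v_j$ be orthonormal eigenvectors of $V^TV$. Then
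\[
p_j\le\|Z_0v_j\|^2\le\langle Jv_j,N^*NJv_j\rangle .
\]
Jensen's inequality for the spectral measure of $N^*N$ at the unit vector $Jv_j$ gives $p_j^k\le\langle Jv_j,(N^*N)^kJv_j\rangle$. Summing over $j$ proves \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
Since $t\ge1$, there is $\omega\in(0,1]$ with $\omega^2\lambda t=1-c\omega$. Call this common value $\lambda_\omega$. Then $Q_\omega\succeq\lambda_\omega I$, and
\[
\Big(\frac{1+\lambda_\omega}{1-\lambda_\omega}\Big)^2=1+\frac{4\lambda_\omega}{c^2\omega^2}=1+\frac{4\lambda t}{c^2}.
\]
Thus $\Phi_1(\lambda_\omega)=h_t$, and \eqref{eq:moments} applied to $Q_\omega$ gives $\|V_\omega\|_F^2\le nh_t$.

For $q\ge\lambda$ we have $(1-\omega+\omega q)/\lambda_\omega\le q/\lambda$. Therefore
\begin{equation}\label{eq:Qomega}
Q_\omega\preceq\omega^2t\,Q .
\end{equation}
It follows that $\xi_j/t\le\xi_j(Q_\omega)$. Hence $S(t)\le\|V_\omega\|_F^2\le nh_t$.

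For the lower bound, put $M=Q+LL^T/t$, so that $n-S(t)=\tr QM^{-1}$. We have $M\succeq Q$. By \eqref{eq:Qomega} we also have
\[
M\succeq\frac{Q_\omega+\omega^2LL^T}{\omega^2t}=\frac{\lambda}{\lambda_\omega}\Gamma_\omega\Gamma_\omega^T .
\]
These two bounds give
\[
n-S(t)=\tr\big((Q-\lambda I)M^{-1}\big)+\lambda\tr M^{-1}\le d+\lambda_\omega\|\Gamma_\omega^{-1}\|_F^2 .
\]
Since $V_\omega$ has zero diagonal, $\|\Gamma_\omega^{-1}\|_F^2=n+\|V_\omega\|_F^2\le n(1+h_t)$. The claim follows from $\lambda_\omega(1+h_t)=1-h_t$.
\end{proof}

\section{Proof of the Upper Bounds}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Relabeling the blocks preserves $Q\succeq\lambda I$, so \eqref{eq:moments} holds for every order. Insert it into \eqref{eq:holder} and use \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
By \eqref{eq:holder}, it suffices to prove \eqref{eq:quantile} for sGS-CD. Bernoulli's inequality gives
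\begin{equation}\label{eq:bern}
p_j^k\le\xi_j/(k+\xi_j).
\end{equation}
We may assume $kt>1$. Put $\omega=1/\sqrt{kt}$. For $q\ge t$ we have $1-\omega+\omega q\le q/t$, because $t\le1$. Hence $Q^{-1}/k\preceq\omega^2Q_\omega^{-1}+Y'$ with $\operatorname{rank}Y'\le n_t$. By (F3), $\xi_{j+n_t}/k\le\xi_j(Q_\omega)$. Since $Q_\omega\succeq(1-\omega)I$, inequalities \eqref{eq:bern} and \eqref{eq:moments} yield
\[
\sum_jp_j^k\le n_t+n\Phi_1(1-\omega)=n_t+\frac{n\omega}{2-\omega}\le n_t+n\omega .
\]
This is \eqref{eq:quantile}. It remains to bound $n_t$ by the error of each competing method.

\emph{R-CD.} The mean update matrix of $\ell$ epochs is $(I-AA^T/s)^{\ell s}$, and $\lambda_{\max}\le s$. Jensen's and Bernoulli's inequalities give
\[
\cE_\ell(\text{R-CD})\ge\frac1n\sum_j(1-2\ell\lambda_j(Q))_+ .
\]
For $t=1/(4\ell)$ the right side is at least $n_t/(2n)$. This proves \eqref{eq:vsR}.

\emph{GD.} In the same way, $\cE_\ell(\text{GD})\ge\frac1n\sum_j(1-2\ell\lambda_j(Q)/\lambda_{\max})_+$. Put $t=\lambda_{\max}/(4\ell)$. If $t\le1$, the right side is at least $n_t/(2n)$, and \eqref{eq:vsGD} follows. If $t>1$, it exceeds $1/2$ because $\tr Q=n$. Then \eqref{eq:vsGD} holds because $\cE_k\le1$.

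\emph{Another schedule.} Let $t=1/(4\ell)$, and start from a residual $u$ that is a unit eigenvector of $AA^T$ with eigenvalue below $t$. After $\ell$ passes the residual is $u+A\sum_m\delta^m$, where $\sum_m\|\delta^m\|^2\le1$ by \eqref{eq:basic}. Its inner product with $u$ is at least $1-\sqrt{t\ell}=1/2$. Summing over orthonormal eigenvectors gives $\cE_\ell\ge n_t/(4n)$, which proves \eqref{eq:vsS}.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower} in two parts. The first identifies the exact limit. The second loses a constant factor, but remains useful until the error is of order $d/n$.

\subsection{The Exact Error Curve}

\begin{proof}[Proof of \eqref{eq:low1}]
We show that $Z$ acts almost like the normal operator $N$ of Proposition~\ref{prop:dil}. Multiplying $A$ on the left by an orthogonal matrix does not change $\cE_k$, so assume $A=Q^{1/2}$. Put $D=\sqrt\lambda A^{-1}$. Then $0\prec D\preceq I$ and $\|I-D\|_F^2\le\tr(I-D^2)=d$. By \eqref{eq:basic}, $I-Z_0=D(I-Z)D$. Therefore
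\[
\|Z-Z_0\|_F\le2\|I-Z\|\,\|I-D\|_F\le4\sqrt d .
\]
Next, $JZ_0=JJ^*NJ$, and $JJ^*$ is an orthogonal projection. By \eqref{eq:dil} and Proposition~\ref{prop:res} with $t=1$,
\[
\|NJ-JZ_0\|_F^2=n\Phi_1(\lambda)-\|Z_0\|_F^2\le nh_1-\|V\|_F^2=nh_1-S(1)\le d .
\]
The same computation applies to $N^*J-JZ_0^T$, because $NN^*=N^*N$. Hence
\begin{equation}\label{eq:intertwine}
\|NJ-JZ\|_F\le5\sqrt d,\qquad\|N^*J-JZ^T\|_F\le5\sqrt d .
\end{equation}
Let each pair $(Z_i,N_i)$, $1\le i\le k$, be either $(Z,N)$ or $(Z^T,N^*)$. Then
\[
N_k\cdots N_1J-JZ_k\cdots Z_1=\sum_{i=1}^kN_k\cdots N_{i+1}(N_iJ-JZ_i)Z_{i-1}\cdots Z_1 .
\]
All $Z_i$ and $N_i$ are contractions, so by \eqref{eq:intertwine} the right side has Frobenius norm at most $5k\sqrt d$. By normality, $\|N_k\cdots N_1J\|_F^2=n\Phi_k(\lambda)$. Thus
\[
\big|\sqrt{\cE_k}-\sqrt{\Phi_k(\lambda)}\big|\le5k\sqrt{d/n}.
\]
Both square roots are at most $1$, and \eqref{eq:low1} follows. The argument covers every pattern of forward and backward passes.
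\end{proof}

\subsection{The Long-time Bound}

Large singular values of $Z$ do not by themselves make $Z^k$ large. The next lemma avoids this difficulty by using the small singular values of $I-Z$, which commutes with $Z$. We read $(1-t/\xi)_+$ as $0$ when $\xi=0$.

\begin{lemma}\label{lem:cyclic}
Let $Q\succeq\lambda I$ be normalized, with at most $r$ eigenvalues above $\Lambda>0$. Then
\[
n\,\cE_k(\text{\rm sGS-CD})\ \ge\ n\,\cE_k(\text{\rm C-CD})\ \ge\ \sum_j\Big(1-\frac{k\Lambda}{\lambda\xi_j}\Big)_+-r .
\]
\end{lemma}

\begin{proof}
The first inequality is a case of \eqref{eq:holder}. For the second, note that $\Gamma^{-1}A^T=A^{-1}(I-Z)$. By \eqref{eq:basic}, every $u$ satisfies
\[
\|u\|^2-\|Z^ku\|^2=\sum_{m=0}^{k-1}\|A^{-1}Z^m(I-Z)u\|^2\le\frac k\lambda\|(I-Z)u\|^2 .
\]
Let $X=(I-Z)^{-1}$. Summing over the right singular vectors of $I-Z$ gives
\[
\|Z^k\|_F^2\ge\sum_j\Big(1-\frac{k}{\lambda\sigma_j(X)^2}\Big)_+ .
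\]
Since $XA=A^{-T}\Gamma$, Proposition~\ref{prop:sym} and (F2) give $\xi_{j+r}\le\Lambda\sigma_j(X)^2$ for $j\le n-r$. Each of the remaining $r$ terms in the claimed sum is at most $1$.
\end{proof}

\begin{proof}[Proof of the remaining assertions of Theorem~\ref{thm:lower}]
For $y\ge0$,
\[
(1-y)_+\ge\frac{1-y}{(1+y)(1+9y)}=\frac{5/4}{1+9y}-\frac{1/4}{1+y}.
\]
Put $y=t/\xi_j$ and sum over $j$. Proposition~\ref{prop:res} and $h_{9t}\ge h_t/3$ give, for $t\ge1$,
\begin{equation}\label{eq:count}
\sum_j\Big(1-\frac t{\xi_j}\Big)_+\ge\frac54S(9t)-\frac14S(t)\ge\frac{nh_t}6-\frac{5d}4 .
\end{equation}
Each eigenvalue of $Q$ above $2\lambda$ contributes more than $1/2$ to $d$, so there are at most $2d$ of them. Apply Lemma~\ref{lem:cyclic} with $\Lambda=2\lambda$, and \eqref{eq:count} with $t=2k$. Since $h_{2k}\ge h_k/\sqrt2$, we obtain
\[
\cE_k\ge\frac{h_k}{6\sqrt2}-\frac{13d}{4n},
\]
which implies \eqref{eq:low2}.

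Now let $n\ge15d$, and put $t_0=(cn)^2/(300\lambda d^2)$. If $t_0\le1$, the spectral radius bound is trivial. Otherwise, every $t\in[1,t_0)$ satisfies
\[
h_t^{-2}<1+\frac{n^2}{75d^2}\le\frac{4n^2}{225d^2}.
\]
The right side of \eqref{eq:count} is then positive, so $\xi_1>t$. Hence $1-p_1=1/(1+\xi_1)\le1/t_0$.
\end{proof}

\section{The Symmetrized Order for ADMM}\label{sec:admm}

\subsection{Motivation in ADMM}

Cyclic multi-block ADMM can diverge \cite{CHYY}. On quadratic problems the sGS order restores convergence \cite{LST,XXY}, but the experiments in \cite{XXS} show that it can be about $n$ times slower than the single-block method. We show that the dependence on $n$ again disappears on average.

Consider
\begin{equation}\label{eq:qp}
\min_x\ \tfrac12x^THx-q^Tx\quad\text{s.t.}\quad Ax=b,
\end{equation}
where $H\succeq0$, and $A\in\dR^{m\times n}$ now has full row rank. We absorb the penalty parameter into $A$ and $b$. We assume that $Q=H+A^TA$ is positive definite, and normalize it as before. The quantities $L,\Gamma,V,p_j,\xi_j$ refer to this $Q$.

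An epoch of sGS-ADMM makes a forward and a backward pass on the augmented Lagrangian
\[
\tfrac12x^THx-q^Tx+y^T(Ax-b)+\tfrac12\|Ax-b\|^2,
\]
and then sets $y^+=y+Ax^+-b$. The dual stepsize is one, and no proximal terms are added.

\subsection{Average-case Bounds for sGS-ADMM}

We start with linear systems, the setting of the counterexample in \cite{CHYY}.

\begin{theorem}[Linear systems]\label{thm:admm1}
Let $H=0$, $q=0$, $m=n$ and $Q\succeq\lambda I$. Start from $x^0=y^0=0$, with $\bE\,bb^T=I$. After $k$ epochs of sGS-ADMM in any order,
\[
\frac{\bE\|Ax^k-b\|^2}{\bE\|b\|^2}\le\frac1n\sum_jp_j^k\le\Phi_k(\lambda).
\]
The bounds of Theorem~\ref{thm:compare} also hold for the left side. Along any sequence with $d=o(n)$, the left side has a limit, which is $(\frac12+o(1))\Phi_k(\lambda)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
With $u=Ax-b$, an epoch reads $u^++y=Z^TZ(u+y)$ and $y^+=y+u^+$. Consider an eigenvector of $Z^TZ$ with eigenvalue $p=\cos^2\phi$, where $\phi\in[0,\pi/2]$. On it, the pair $(u,y)$ is multiplied by a $2\times2$ matrix of trace $2p$ and determinant $p$. Thus $u^{k+1}=2pu^k-pu^{k-1}$ and $u^1=pu^0$. The solution is $u^k=\cos^k\phi\,\cos(k\phi)\,u^0$. Hence
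\begin{equation}\label{eq:osc}
\frac{\bE\|u^k\|^2}{\bE\|b\|^2}=\frac1n\sum_jp_j^k\cos^2(k\phi_j)\le\cE_k(\text{sGS-CD}),
\end{equation}
and the upper bounds follow.

The summand in \eqref{eq:osc} is a polynomial in $p_j$. If $d=o(n)$, Corollary~\ref{cor:exact} shows that the average converges to
\[
\int_{-\pi}^{\pi}p(\theta)^k\,\frac{1+\cos(2k\phi(\theta))}2\,\frac{d\theta}{2\pi},\qquad \tan\phi(\theta)=\frac{2\sqrt\lambda}c\Big|\sin\frac\theta2\Big| .
\]
Substitute $\theta=v/\sqrt k$. Then $p(\theta)^k\to e^{-\lambda v^2/c^2}$ with a Gaussian majorant, and $k\phi(\theta)-\sqrt{k\lambda}\,|v|/c\to0$ for each $v$. By dominated convergence and the Riemann--Lebesgue lemma, the cosine contributes $o(k^{-1/2})$.
\end{proof}

The single-block method with the same cost per epoch replaces the two passes by a gradient step. It satisfies the equality in \eqref{eq:osc} with the numbers $1-\lambda_j(Q)/\lambda_{\max}$ in place of the $p_j$. On \eqref{eq:example} with $\lambda\le1/2$, its oscillations therefore need order $n/\lambda$ epochs to decay by a fixed factor. For sGS-ADMM, $O(1/\lambda)$ epochs suffice.

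For the general problem \eqref{eq:qp}, let $(x,y)$ now denote the deviation from the primal-dual solution. The two passes give
\begin{equation}\label{eq:prox}
(Q+LL^T)x^+=LL^Tx-A^Ty,\qquad y^+=y+Ax^+ .
\end{equation}
This is the known description of an sGS sweep as a proximal step \cite{LST}. It depends on $x$ only through $z=L^Tx$. Replacing $LL^Tx$ by $Lz$ and setting $z^+=L^Tx^+$ defines a linear map $\cT:(z,y)\mapsto(z^+,y^+)$ on $\dR^{n+m}$. Its nonzero eigenvalues are those of the iteration \eqref{eq:prox}.

Put $\nu=\lambda_{\min}(AQ^{-1}A^T)\in(0,1]$. With exact primal minimization, the multiplier error contracts by $1-\nu$ per iteration. So $1/(\nu\lambda)$ is the product of the outer time scale and the time scale of R-CD on one subproblem.

\begin{theorem}[Quadratic programs]\label{thm:admm2}
If $Q\succeq\lambda I$, then for every order and every $k\ge1$,
\[
\frac1n\|\cT^k\|_F^2\le\frac{3}{2\sqrt{k\nu\lambda}} .
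\]
For each $\delta\in(0,1]$, at most $3\delta n$ eigenvalues of the sGS-ADMM iteration have modulus at least $1-\delta^2\nu\lambda/8$.
\end{theorem}

\begin{proof}
The update implies $Hx^++A^Ty^+=L(z-z^+)$. Write $\|x\|_M^2=x^TMx$. Taking the inner product with $x^+$ and expanding squares gives
\[
\|z\|^2+\|y\|^2=\|z^+\|^2+\|y^+\|^2+\|x^+\|_Q^2+\|z-z^+\|^2+\|x^+\|_H^2 .
\]
Since $LL^T+H\preceq\Gamma\Gamma^T$, the matrix $\Gamma^{-1}[L,\,-H^{1/2}]$ is a contraction. So the last two terms sum to at least $\|\Gamma^{-1}A^Ty^+\|^2$. With $Y=A(\Gamma\Gamma^T)^{-1}A^T$, we obtain
\[
\|z\|^2+\|y\|^2\ge\|\Gamma^Tx^+\|^2+\|(I+Y)^{1/2}y^+\|^2 .
\]
Also $z^+=V^T\Gamma^Tx^+$. Hence $\cT$ equals $\operatorname{diag}(V^T,(I+Y)^{-1/2})$ times a contraction. By (F1) and \eqref{eq:moments},
\[
\|\cT^k\|_F^2\le\|\cT\|_{2k}^{2k}\le n\Phi_k(\lambda)+\tr(I+Y)^{-k}.
\]

The matrix $Q^{1/2}(\Gamma\Gamma^T)^{-1}Q^{1/2}$ has eigenvalues $1/(1+\xi_j)$, and $\|Q^{-1/2}A^Ty\|^2\ge\nu\|y\|^2$. By the Courant--Fischer theorem, the $j$-th smallest eigenvalue of $Y$ is at least $\nu/(1+\xi_j)$. Put $t=1+k\nu$. Bernoulli's inequality and Proposition~\ref{prop:res} give
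\[
\tr(I+Y)^{-k}\le\sum_j\frac{1+\xi_j}{t+\xi_j}\le\frac nt+nh_t .
\]
Each of $\Phi_k(\lambda)$, $1/t$ and $h_t$ is at most $1/(2\sqrt{k\nu\lambda})$. This proves the first claim.

For the second, take $k=\lceil1/(\delta^2\nu\lambda)\rceil\le2/(\delta^2\nu\lambda)$. Each eigenvalue $\zeta$ in question has $|\zeta|^{2k}\ge1/2$. Schur's inequality gives $\sum_\zeta|\zeta|^{2k}\le\|\cT^k\|_F^2\le3\delta n/2$.
\end{proof}

\section{Discussions and Conclusions}\label{sec:disc}

\subsection{Discussions of the Model}

The average in Theorem~\ref{thm:upper} describes almost all right-hand sides. The map $b\mapsto\|Ax^k-b\|$ is $1$-Lipschitz. For standard Gaussian $b$, it therefore exceeds $\sqrt{n\Phi_k(\lambda)}+a$ with probability at most $e^{-a^2/2}$. Exact isotropy is also unnecessary. If $\bE\,bb^T=\Sigma$, the theorem holds with the extra factor $n\|\Sigma\|/\tr\Sigma$.

The results have three limitations. First, the initial residual must be spread over many directions. For a residual concentrated in a few directions, the lower bounds of \cite{SunYe,XXS} still apply. Second, the guaranteed advantage over GD concerns moderate accuracy, roughly $\epsilon\gg\lambda_{\max}^{-1/2}$. By \eqref{eq:low2}, this restriction is necessary on \eqref{eq:example}, up to a logarithmic factor. This agrees with the CD experiments in \cite{XXS}, which use $\epsilon=10^{-8}\ll1/n$ and show the full $n^2$ gap. Third, the proofs use the quadratic structure. For general quadratic programs, the norm bound in Theorem~\ref{thm:admm2} is in the variables $(L^Tx,y)$, which depend on the order, although its eigenvalue count involves no choice of norm. We have not treated GBS-ADMM.

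\subsection{Conclusions}

With the matrix and the orders adversarial and only the right-hand side random, deterministic CD has the exact dimension-free error curve $\Phi_k(\lambda)$. The symmetrized order is the extreme case among all schedules. The known bad example is extremal for this curve, and so is every ridge problem of small effective dimension. At a fixed accuracy, the speedup of CD over GD is thus available to every order. The benefit of randomization is to improve the dependence on the accuracy from $1/\epsilon^2$ to $\log(1/\epsilon)$.

\appendix

\section{Proof of the Spectral Criterion (Theorem~\ref{thm:spike})}

Below, $o(1)$ refers to $n\to\infty$ with the other parameters fixed, and is uniform over orders. The constants in $O(\cdot)$ depend only on $\lambda$ and $\Lambda$. Let $r=o(n)$ be the number of eigenvalues above $\Lambda$. By enlarging $C$, we may assume that $k$ is large.

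\textbf{Step 1: a determinant that does not depend on the order.} We have $Q_\omega+\omega^2LL^T=\Gamma_\omega\Gamma_\omega^T$ and $\det\Gamma_\omega=1$. Hence
\[
F(\omega):=\frac1n\log\det(I+\omega^2L^TQ_\omega^{-1}L)=-\frac1n\sum_j\log\big(1+\omega(\lambda_j(Q)-1)\big).
\]
Let $0<\omega\le1/2$. For an eigenvalue above $\Lambda$, the logarithm lies in $[0,\log\lambda_j(Q)]$. By concavity and $\tr Q=n$, these terms sum to at most $r\log(n/r)=o(n)$. Over the other eigenvalues, $\sum(\lambda_j(Q)-1)=-(\beta+o(1))n$. Taylor's formula gives
\[
F(\omega)=\beta\omega+O(\omega^2)+o(1).
\]

Define
\[
G(a)=\frac1n\sum_j\log\big(1+a^2\sigma_j(L)^2\big).
\]
Let $D$ be obtained by applying the function $q\mapsto\max(1,q/\Lambda)$ to $Q$. Then $D\succeq I$, $\log\det D=o(n)$, and
\[
(1-\omega)I\preceq Q_\omega\preceq(1+\omega\Lambda)D .
\]
Moreover,
\[
\det(I+a^2L^TD^{-1}L)=\frac{\det(D+a^2LL^T)}{\det D}\ge\frac{\det(I+a^2LL^T)}{\det D}.
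\]
It follows that
\[
G\Big(\frac\omega{\sqrt{1+\omega\Lambda}}\Big)-o(1)\le F(\omega)\le G\Big(\frac\omega{\sqrt{1-\omega}}\Big).
\]
Both arguments of $G$ are continuous and increasing in $\omega$, and equal $\omega+O(\omega^2)$. Thus, for all sufficiently small $a>0$,
\begin{equation}\label{eq:G}
G(a)=\beta a+O(a^2)+o(1).
\end{equation}

\textbf{Step 2: the upper bound.} We have $\xi_j\le\sigma_j(L)^2/\lambda$ and $y/(1+y)\le\log(1+y)$. So \eqref{eq:bern} gives
\[
\cE_k(\text{sGS-CD})\le G(1/\sqrt{\lambda k}).
\]
Now use \eqref{eq:G}, and pass to all schedules by \eqref{eq:holder}.

\textbf{Step 3: the lower bound.} The function
\[
g(y)=4\log(1+4y)-3\log(1+y)-\log(1+16y)
\]
is bounded on $[0,\infty)$, with $g(0)=0$ and $g'(0)=-3$. So there are absolute constants $y_0,C_0>0$ such that $g\le0$ on $[0,y_0]$ and $g\le C_0$ everywhere. By \eqref{eq:G},
\[
\frac1n\sum_jg\big(a^2\sigma_j(L)^2\big)=4G(2a)-3G(a)-G(4a)=\beta a+O(a^2)+o(1).
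\]
Hence at least a fraction $\beta a/C_0-O(a^2)-o(1)$ of the numbers $\sigma_j(L)^2$ exceed $y_0/a^2$.

By (F2), $\xi_j=\sigma_j(A^{-T}L)^2\ge\sigma_{j+r}(L)^2/\Lambda$. Choose $a^2=y_0\lambda/(2k\Lambda^2)$. Then the same fraction of the $\xi_j$, up to $o(1)$, exceed $2k\Lambda/\lambda$. Each of them contributes at least $1/2$ to the sum in Lemma~\ref{lem:cyclic}. For both C-CD and sGS-CD,
\[
\liminf_{n\to\infty}\cE_k\ge\frac{\beta a}{2C_0}-O(a^2).
\]
This is the claim, with $c_0=\sqrt{y_0/2}/(2C_0)$. \qed

\end{document}
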